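# "That server is reserved": A $\sqrt{\log K}$ law for deferrals in critically loaded loss systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Erlang loss system with $K$ exponential servers and offered load $K$ drops a fraction of order $K^{-1/2}$ of its customers. Suppose that the operator may ask a customer to return at a stated time, at most $m$ times and within a fixed deadline. We ask how small any non-anticipating policy can make the blocking probability, for fixed $m$ as $K\to\infty$.

With no cap on the number of outstanding deferrals, the answer is $(\Gamma+o(1))\sqrt{\ln^{(m)}K}/K$. Here $\ln^{(m)}$ is the $m$-fold logarithm, and $\Gamma$ is an explicit constant that tends to 2 as the deadline grows. The optimum is approached by spacing rearrivals evenly and reserving idle servers for them. We also obtain sharp asymptotics under sufficiently large caps and in slight overload. If idle servers may not be reserved, the uncapped optimum at offered load $K$ is of order $K^{-1+\frac12(2/3)^m}$. In this setting, one deferral with reservation therefore does better than any fixed number of deferrals without it.

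## I. Introduction

A charging station or web server with no room for a request can name a time at which the customer should return. This is weaker than a waiting room. The appointment is made before the operator knows whether a server will be free, and a server that falls idle cannot call the customer in early. How much of the benefit of a waiting room can appointments recover?

Kagrecha and Nair [1] formalized deferrals in the Erlang B system. They computed the blocking probability of two policies, one of which uses deterministically spaced rearrival times (DSRT). They asked whether deferrals can beat the $K^{-1/2}$ blocking probability of the Halfin–Whitt regime [2], [3], how the policy parameters should scale, and what lower bounds hold for all policies. In their model a job is deferred only once, and policies are *work-conserving*: no job is refused while a server is idle. We determine the optimum at critical load with and without each of these two restrictions.

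Formally, there are $K$ exponential servers of unit rate and Poisson arrivals of rate $\lambda$. A job may be deferred up to $m$ times within a deadline $T$, where $m$ and $T$ are fixed. Suppose that $\lambda=K$ and that outstanding deferrals are not capped. Our main result (Theorem 1) gives the optimal blocking probability as
$$P^*\sim\Gamma\,\frac{\sqrt{\ln^{(m)}K}}{K},\qquad 2\le\Gamma\le\frac{2}{1-e^{-2T}},$$
with $\Gamma$ explicit. For comparison, a waiting room with $\Theta(K)$ places gives order $1/K$. Theorem 2 finds the optimal order among work-conserving policies. The resulting orders are as follows.

| Deferrals per job | Work-conserving policies | All policies |
|---|---|---|
| 0 | $K^{-1/2}$ | $K^{-1/2}$ |
| 1 | $K^{-2/3}$ | $\sqrt{\ln K}/K$ |
| 2 | $K^{-7/9}$ | $\sqrt{\ln\ln K}/K$ |
| $m$ | $K^{-1+\frac12(2/3)^m}$ | $\sqrt{\ln^{(m)}K}/K$ |

Theorem 1 also covers large finite caps and slight overload, including the overloaded Halfin–Whitt scaling studied numerically in [1].

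A short heuristic explains the main result. Let $m=1$, and let jobs return evenly at rate $pK$. An interval of length $(\ln K)/K$ passes without a service completion with probability about $1/K$. To survive such intervals, the operator must reserve servers for the $p\ln K$ jobs about to return. Above this reserve, the number of idle servers is a random walk whose only drift comes from the returns, so its mean is about $1/p$. The total is at least $2\sqrt{\ln K}$, and at critical load the mean number of idle servers equals the loss rate.

The difficulty is to show that no adaptive policy does better, when the state includes the whole appointment book. Our main tool is the product of the number of unreserved idle servers with the length of an M/M/1 queue driven by the same randomness. Each deferral has a controlled effect on this product, whenever it is made and however long it lasts.

Section II describes the model. Section III treats general policies, and Section IV treats work-conserving ones.

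*Related literature:* In retrial queues, customers choose their own return times. Slow retrials in the Halfin–Whitt regime are analysed in [4], [5], where they shift the constant in square-root staffing. Cuesta et al. [6] study a bounded number of immediate attempts at different servers. We know of no published optimality result for operator-scheduled returns in a many-server loss system.

Holding servers back for priority traffic is the classical idea of trunk reservation [7]. In overloaded multiclass loss systems, Xie, Gurvich and Küçükyavuz [8] show that the optimal regret is $\Theta(\log K)$. Bray [9] identifies $(\log K)/K$ as the time scale responsible. Our reserve has the same origin, but here the operator creates the priority stream and chooses its rate and timing.

The $1/p$ cost of a constant replenishment stream is familiar from base-surge inventory policies [10], [11]. Our constant comes from a drift control problem similar to that of Ata, Harrison and Shepp [12]. The proofs below do not rely on these works.

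## II. Model and Preliminaries

Jobs arrive according to a Poisson process $A$ of rate $\lambda$ at an initially empty system of $K$ servers. Service times are exponential with mean 1, are not known in advance, and are not interrupted.

When a job arrives or rearrives, the operator either admits it to an idle server or *refuses* it. A refused job is dropped, or deferred to a stated later time that cannot be changed. Simultaneous rearrivals are handled one at a time. A job has *level* $j$ once it has been deferred $j$ times, and jobs of level 0 are *fresh*. There are three constraints:

- no job is deferred more than $m\ge1$ times;
- every rearrival is within time $T$ of the job's first arrival;
- at most $D\le\infty$ jobs are in deferral at once.

A policy is any non-anticipating, possibly randomized, rule that obeys them. The model of [1] with bounded deferral times is the work-conserving case with $m=1$.

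Let $I(t)$ be the number of idle servers, $X(t)$ the number of jobs in deferral, and $\Lambda(t)$ the number dropped by time $t$. The blocking probability is $P_B=\limsup_t \mathbb E\Lambda(t)/(\lambda t)$. Its infimum over all policies is $P^*$, and its infimum over work-conserving policies is $P^*_{\rm wc}$.

We generate completions from a Poisson process $C$ of rate $K$ with independent uniform marks in $\{1,\dots,K\}$. A point at time $t$ is a completion if its mark exceeds $I(t-)$. Let $J$ count the other points, so that $J$ has intensity $I$. Then $Q:=X-I$ satisfies
$$Q=-K+A-C+J-\Lambda. \tag{1}$$
The deadline gives $\mathbb EX(t)\le\lambda T$.

For a given $K$ and policy, fix a sequence of horizons attaining the limit superior in $P_B$. Thin it so that the finitely many averages used below converge. We write $\langle G\rangle$ for the limit of $t^{-1}\mathbb E\int_0^tG\,ds$, and $\langle G\,d\Lambda\rangle$ for that of $t^{-1}\mathbb E\int_0^tG\,d\Lambda$. At a drop, $G$ is evaluated just before the job is removed.

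For bounded $\varphi$, choose $V$ with $V(q)-V(q-1)=\varphi(q)$. Since $\mathbb EV(Q(t))$ is bounded, its long-run drift vanishes:
$$\langle\varphi(Q)\,d\Lambda\rangle=\big\langle\lambda[\varphi(Q+1)-\varphi(Q)]+(\lambda-K+I)\varphi(Q)\big\rangle. \tag{2}$$
In particular,
$$\lambda P_B=\lambda-K+\langle I\rangle, \tag{3}$$
so minimizing blocking is the same as minimizing idleness.

Asymptotic notation refers to $K\to\infty$ with $m,T$ fixed. An event is *rare* if its probability is $O(K^{-k})$ for every $k$, uniformly in time. We discard rare events only from variables whose second moments are polynomial in $K$, which changes expectations by $o(1)$.

Both of our policies are *calendar policies*. A calendar is a set of distinct instants called *slots*. Each slot has a level in $\{1,\dots,m\}$ and can be booked by one job. Time is cut into *frames* of length $\tau$.

A refused fresh job, unless dropped, books the earliest free future slot of level 1. It is always dropped if that slot is more than $T_1$ away. A refused job of level $1\le j<m$ books a free slot of level $j+1$ in the next frame, and is dropped if there is none. The deadline is met if $T_1+2m\tau\le T$.

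Let $W(s,t)$ be the number of points of $C$ in $(s,t]$, minus the number of fresh arrivals and level-1 slots there. Put $U(t)=\sup_{(t-T)^+\le s\le t}W(s,t)$.

**Lemma 1.** *Consider a calendar policy.*

*(a) Suppose that a level-1 job is in deferral at time $t$, and that all refusals in $[t-T,t]$ were made with at most $g$ idle servers. Then $I(t)\le g+U(t)$.*

*(b) Let $\nu=o(K)$ and $|\lambda-K|=o(\nu)$. Suppose that the slots in $[s_0,t]$ are fixed by time $s_0$, and that each $(s,t]$ with $s\ge s_0$ contains at least $\nu(t-s)-k$ slots of level 1. Then, given the history at $s_0$, for all $z\ge0$,*
$$\mathbb P\Big(\sup_{s_0\le s\le t}W(s,t)>k+z\Big)\le e^{-(1-o(1))\nu z/K}.$$

*Proof:* (a) Let $s\ge t-T$ be the time of the last refusal up to $t$. The deferred job booked the earliest free slot no later than time $s$, and that slot lies beyond $t$. Hence all level-1 slots in $(s,t]$ are booked. No job is refused in $(s,t]$, so $I(t)\le I(s)+W(s,t)$.

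(b) We use Kingman's argument [13]. The process $\exp\{a((C-A)[t-u,t)-\nu u)\}$ is a supermartingale in $u$ whenever $K(e^a-1)+\lambda(e^{-a}-1)\le a\nu$. This holds for some $a=(1-o(1))\nu/K$. Apply the maximal inequality. ∎

**Lemma 2.** *Consider $N\ge r$ events, each of probability at most $p$, such that events whose indices are congruent modulo $r$ are mutually independent. If $M\ge4pN$, then more than $M$ of them occur with probability at most $re^{-M/(6r)}$.*

*Proof:* The count in each residue class has mean at most $M/(2r)$. By Chernoff's bound, it exceeds $M/r$ with probability at most $e^{-M/(6r)}$. ∎

## III. Deferrals with Reserved Servers

In this section the operator may refuse a job while servers are idle. Define
$$\epsilon=\frac{\max(\lambda-K,1)}{K},\qquad L_{m+1}=\frac1\epsilon,\qquad L_j=\ln L_{j+1},$$
and put $L=L_1=\ln^{(m)}(1/\epsilon)$ and $\kappa=K/\sqrt L$. We consider the regime
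$$\frac\lambda K\to1,\qquad \frac{\lambda-K}{\sqrt L}\to\theta\in(-\infty,\infty],\qquad\frac D\kappa\to d\in(0,\infty]. \tag{4}$$
Here $L\to\infty$, $L\le L_m\le\ln K$, and $|\lambda-K|L^k=o(K)$ for every $k$.

We show that the least possible value of $\langle I\rangle$ is $(\Gamma+o(1))\sqrt L$. We first define $\Gamma$, then analyse a policy, and finally prove a matching lower bound.

Both bounds use *epochs* $(t_n,t_{n+1}]$, where $t_n=nH$ and $H=L$. We write $x(t)=Q(t)/\kappa$ and $x_n=x(t_n)$. Expectation given the history at $t_n$ is denoted by $\mathbb E_n$.

### A. The Limiting Constant

Let
$$v(x)=\max(1,x/T),\qquad c(x)=v(x)+1/v(x).$$
Intuitively, a return rate of $v\kappa$ costs $(v+1/v)\sqrt L$ idle servers, and the deadline forces $v\ge x/T$ when $x\kappa$ jobs are in deferral. Note that $0\le c'\le1/T$.

For finite $\theta$, put $\Phi(x)=\int_0^x(\theta+c(y))\,dy$ and
$$F(x)=e^{-\Phi(x)}\int_0^xe^{\Phi(y)}dy,\qquad\Gamma=\frac{1}{\sup_{0<x<d}F(x)}-\theta. \tag{5}$$
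For $\theta=\infty$, put $\Gamma=2$.

We have $F'=1-(\theta+c)F$ and $(e^\Phi F')'=-c'e^\Phi F$. Thus $e^\Phi F'$ equals 1 on $[0,T]$ and then decreases strictly to $-\infty$. So $F$ increases up to a unique point $b_0>T$ and decreases afterwards. The supremum in (5) is $F(b^*)$, where $b^*=b_0\wedge d$.

From $F'(b^*)\ge0$ and $F(b^*)\ge F(T\wedge d)$ we get
$$2\le\Gamma\le2+\frac{\theta+2}{e^{(\theta+2)(T\wedge d)}-1}. \tag{6}$$
The fraction is read by continuity at $\theta=-2$, and the upper bound is an equality if $d\le T$.

For $0<a\le b_0$, the function $f_a(x)=F(x^+\wedge a)/F(a)$ is Lipschitz and nondecreasing, with values in $[0,1]$. For $x\ne0,a$ it satisfies
$$f_a'(x)+(\theta+c(x\wedge a))f_a(x)\le 1/F(a). \tag{7}$$
Equality holds on $(0,a)$. If $a=b_0$, then $f_a'$ is continuous on $(0,\infty)$ and equality holds throughout that interval.

### B. Guarded DSRT Policy

If $\theta$ is finite, let $\vartheta=\theta$. If $\theta=\infty$, let $\vartheta$ be a large real number and replace $d$ by $d\wedge T$. Compute $F$ and $b=b^*$ with $\vartheta$ in place of $\theta$. Fix $0<\eta<\min(1/10,b/4)$, and put $\bar v=(1+3\eta)v(b)$.

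**Algorithm 1 (guarded DSRT).**

1. *Spacing.* At time $t_{n-1}$, set $v_n=(1+3\eta)v(x_{n-1})$, with $v_0=1+3\eta$. The slots of epoch $n$ are the points $t_n+i/(v_n\kappa)$, $i\ge1$, that lie in it.
2. *Levels.* Let $k_1=1$. For $2\le j\le m$, let $k_j$ be the least power of two with $k_j\ge2\bar vL_j/\sqrt L$. Number all slots consecutively. The level of a slot is the largest $j$ such that $k_j$ divides its number.
3. *Admission.* In epoch $n$, admit a fresh job if and only if $I>g_n:=m+\lceil(1+\eta)v_n\sqrt L\rceil$. Admit a job of level $j\ge1$ if and only if $I>m-j$.
4. *Booking.* Drop a refused fresh job if $X\ge(b-\eta)\kappa$. Otherwise follow the calendar rules with $T_1=(1-\eta)T$ and $\tau=\eta T/(2m)$.

If $d\le T$, the spacing and the guard are constant. For $m=1$, the policy is then a slotted form of DSRT [1] with trunk reservation.

For large $K$ we have $X\le D$, $x(t)\le b$ and $v_n\le\bar v$. The calendar is always known at least time $H$ ahead. A fraction $1-o(1)$ of the slots have level 1.

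For $j\ge2$, slots of level at least $j$ are at least $2L_j/K$ apart, and each frame has $\Theta(K/L_j)$ slots of level $j$. Hence at most some $q_0=o(\kappa)$ jobs of level above 1 are ever in deferral. Lemma 1(a) therefore applies whenever $Q>q_0$.

### C. Blocking Probability of Guarded DSRT

Let $\Lambda'$ count the drops of jobs that are not fresh. Let $r=m+\lceil(1+\eta)\bar v\sqrt L\rceil$, which bounds every $g_n$.

**Lemma 3.** *For every Lipschitz $\psi:\mathbb R\to[0,1]$,*
$$\langle\psi(x)\,d\Lambda'\rangle\le o(K\epsilon)\,\langle\psi(x)\rangle+o(1).$$

*Proof:* Call a point of $C$ *sure* if its mark exceeds $r$. It is a completion whenever $I\le r$.

Consider a level-$j$ slot $t$ in epoch $n$. Let $s_1>\dots>s_r$ be the preceding slots of level at least $j$. We ignore the finitely many slots without $r$ such predecessors. When $j=1$, we also set aside the first $r$ slots of each epoch as exceptional.

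Put $g=g_n$ if $j=1$, and $g=m-j+1$ otherwise. Jobs of level below $j$ are admitted only when $I>g$. So during $(s_r,t)$, the process $I$ can fall to a value below $g$ only at the times $s_i$.

Suppose that the job at $t$ is refused, so that $I(t-)\le m-j<g$. If $I<g$ throughout $[s_r,t)$, then $(s_r,t)$ contains at most $2r$ sure points. Otherwise $I$ last fell from $g$ to $g-1$ at some $s_i$, and
$$m-j\ \ge\ I(t-)\ \ge\ g-i+\#\{\text{sure points in }(s_i,t)\}.$$
In both cases the following event $\mathcal E_t$ occurs: for some $i$ with $i_0:=g-m+j\le i\le r$, the interval $(s_i,t)$ has at most $2i$ sure points.

Condition on the history one time unit or more before $t$, at a time when the relevant slots are known. The number of sure points in $(s_i,t)$ is then Poisson with mean at least $\mu i$. Here $\mu=(1-o(1))\sqrt L/v_n$ if $j=1$, and $\mu=(2-o(1))L_j$ otherwise. In both cases $\mu\to\infty$ and $\mu i_0\ge(1+\eta-o(1))L_j$. Chernoff's bound gives, for large $K$,
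$$\mathbb P(\mathcal E_t)\le\sum_{i\ge i_0}\big((e\mu/2)^2e^{-\mu}\big)^i\le L_{j+1}^{-1-\eta/2}. \tag{8}$$

Let $j<m$. Events at level-$j$ slots that are $r$ or more positions apart depend on disjoint intervals of $C$. By (8), their expected number in a frame is $o(K/L_{j+1})$. The next frame has $\Theta(K/L_{j+1})$ slots of level $j+1$, and $L_{j+1}\le\ln K$. By Lemma 2, running out of these slots is rare, even if every exceptional slot produces a refusal.

Exceptional slots occur at rate at most $r/H=o(1)$. Thus, up to a rate $o(1)$, the drops in $\Lambda'$ occur at level-$m$ slots $t$ for which $\mathcal E_t$ holds.

Such an event depends only on $C$ in $(t-\Delta,t)$, where $\Delta=\Theta(\sqrt L\,L_m/K)$. Let $s\in(t-\Delta-1/(\bar v\kappa),\,t-\Delta]$. The quantity $|Q(t-)-Q(s)|$ is at most the number of slots and points of $A$ and $C$ in $(s,t)$. This number has second moment $O(K^2\Delta^2)$. By (8) and the Cauchy–Schwarz inequality,
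$$\mathbb E_{n-1}[\psi(x(t-))\mathbf 1_{\mathcal E_t}]\le\epsilon^{1+\eta/2}\,\mathbb E_{n-1}\psi(x(s))+O(\epsilon^{1/2}K\Delta/\kappa).$$
The ranges of $s$ for different slots are disjoint. Averaging over $s$ and summing over slots bounds the weighted drop rate by
$$\bar v\kappa\,\epsilon^{1+\eta/2}\langle\psi(x)\rangle+O(\epsilon^{1/2}\sqrt L\,L_m).$$
The last term is $o(1)$ because $L\le L_m=\ln(1/\epsilon)$. ∎

From now on in this subsection, let $f(x)=f_{b-3\eta}(x-\eta)$. Then $f=0$ on $(-\infty,\eta]$ and $f=1$ on $[b-2\eta,\infty)$.

**Lemma 4.** *Fresh jobs are dropped while $x<b-2\eta$ at rate $o(1)$. Moreover,*
$$\langle If(x)\rangle\le\sqrt L\,\big[(1+5\eta)\langle c(x)f(x)\rangle+o(1)\big].$$

*Proof:* We first show that for each $s$, outside a rare event,
$$x(t)\le x(s)^++o(1)\quad\text{for all }t\in[s,s+2H]. \tag{9}$$
Apply Lemma 1(b) with $\nu=\kappa$ on a grid of mesh $1/K$, and use $U(t)\le U(t')+C(t',t]$ for $t'\le t$. This shows that, outside a rare event, $r+U\le K^{1/4}$ throughout $[s,s+2H]$.

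Outside another rare event, at most $K^{1/2}$ points of $C$ in this interval have marks at most $K^{1/4}$. We may likewise assume that every increment of $A-C$ there is at most $2H|\lambda-K|+K^{3/4}=o(\kappa)$. By Lemma 1(a), $J$ then grows by at most $K^{1/2}$ while $Q>q_0$. Now apply (1) from the later of $s$ and the last upcrossing of $q_0$. This proves (9).

Suppose that a fresh job is dropped at time $t$ in epoch $n$, with $x<b-2\eta$. Since $I\le r$, the cap in step 4 was not the cause. So all level-1 slots in $(t,t+T_1]$ are booked, and
$$x(t-)\ge T_1\min(v_n,v_{n+1})-o(1)\ge\min(x_{n-1},x_n)^++\eta T.$$
By (9), it is rare for an epoch to contain such a drop. This proves the first claim.

For the second, let $t\in(t_n+T,t_{n+1}]$. Lemma 1(a) gives $I(t)\le g_n+U(t)$ whenever $f(x(t))>0$. Lemma 1(b), with $\nu=(1-o(1))v_n\kappa$, gives
$$\mathbb E_{n-1}[g_n+U(t)]\le\sqrt L\,\big((1+\eta)v_n+v_n^{-1}+o(1)\big)\le(1+5\eta)\sqrt L\,c(x_{n-1}).$$
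Put $s=t-2H\le t_{n-1}$. Using (9), first at $t$ and then at $t_{n-1}$, we obtain
$$\begin{aligned}\mathbb E[I(t)f(x(t))]&\le\mathbb E[(g_n+U(t))f(x(s))]+o(\sqrt L)\\&\le(1+5\eta)\sqrt L\;\mathbb E[c(x(s))f(x(s))]+o(\sqrt L).\end{aligned}$$
The remaining times form a fraction $T/H=o(1)$ of each epoch. At those times the left side is at most $r+\mathbb EU(t)=O(\sqrt L)$. Averaging over $t$ completes the proof. ∎

We now combine these estimates. Let $\gamma=1/F(b-3\eta)$. By (7) and $c'\le1/T$, uniformly in $x\le b$,
$$\lambda[f(x+1/\kappa)-f(x)]\le\sqrt L\,\big[\gamma-(\vartheta+c(x))f(x)+3\eta/T+o(1)\big].$$
Insert this and Lemma 4 into (2):
$$\langle f(x)\,d\Lambda\rangle\le\sqrt L\,(\gamma+O(\eta)+o(1))+(\lambda-K-\vartheta\sqrt L)\langle f(x)\rangle.$$
The constant in $O(\eta)$ depends only on $b$ and $T$. Lemmas 3 and 4 also give
$$\langle(1-f(x))\,d\Lambda\rangle\le o(K\epsilon)\langle1-f(x)\rangle+o(1).$$
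Adding the two bounds and using (3),
$$\langle I\rangle\le\sqrt L\,(\gamma-\vartheta+O(\eta)+o(1))-\big[\lambda-K-\vartheta\sqrt L-o(K\epsilon)\big]\langle1-f(x)\rangle.$$
The square bracket is $o(\sqrt L)$ if $\theta$ is finite, and is eventually positive if $\theta=\infty$. Let $K\to\infty$ and then $\eta\downarrow0$. If $\theta=\infty$, finally let $\vartheta\uparrow\infty$ and use (6). We conclude that
$$\lambda P^*\le\lambda-K+(\Gamma+o(1))\sqrt L. \tag{10}$$

### D. A Lower Bound for All Policies

Take any sequence of policies. To bound $\liminf\langle I\rangle/\sqrt L$ from below, we may pass to a subsequence and assume that $\langle I\rangle=O(\sqrt L)$. By (3), the drop rate is then $O(K\epsilon\sqrt L)$.

#### 1) Servers must be reserved

Let $h_j=(L_j-2\ln L_j)/K$, so that $0<h_1<\dots<h_m$ for large $K$. A deferred job of level $j$ is *imminent* if it is due back within time $h_j$, and *distant* otherwise. A deferral is *long* if the job starts it as distant. It *matures* when the job becomes imminent.

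Let $R_j$ count the imminent jobs of level $j$, and let $Y$ count all distant jobs. Put
$$R=\sum_jR_j,\qquad Z_j=I-\sum_{i\ge j}R_i,\qquad Z=Z_1=I-R=Y-Q.$$
We write $Z^-=\max(-Z,0)$.

**Lemma 5.** $\langle Z^-\rangle=o(1)$.

*Proof:* With probability $L_j^2/L_{j+1}$, independently of the history at $t$, the process $C$ has no point in $(t,t+h_j]$. On this event, exactly $I(t)-I(t+h_j)$ jobs are admitted in that interval.

Consider a job counted in $\sum_{i\ge j}R_i(t)$. By time $t+h_j$ it has been admitted, dropped, or given a long deferral of level above $j$, or else it is counted in $\sum_{i>j}R_i(t+h_j)$. So on this event,
$$Z_j^-(t)\le Z_{j+1}^-(t+h_j)+\#\{\text{drops, and long deferrals of level}>j,\text{ in }(t,t+h_j]\}.$$
Each long deferral of level $i$ adds $h_i$ to $\int R_i\,dt$, so these occur at rate at most $\langle R_i\rangle/h_i$. Averaging gives
$$\frac{L_j^2}{L_{j+1}}\langle Z_j^-\rangle\le\langle Z_{j+1}^-\rangle+h_j\lambda P_B+\sum_{i>j}\frac{h_j}{h_i}\langle R_i\rangle.$$

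We prove $\langle Z_j^-\rangle=O(\sqrt L/L_j)$ by downward induction. It holds for $Z_{m+1}=I\ge0$. If it holds for $j+1$, then $\sum_{i>j}\langle R_i\rangle\le\langle I\rangle+\langle Z_{j+1}^-\rangle=O(\sqrt L)$. The right side above is then $O(L_j\sqrt L/L_{j+1})$, which gives the claim for $j$. The case $j=1$ is the lemma. ∎

#### 2) Idleness within an epoch

Let $J_n$, $\Lambda_n$ and $\xi_n$ be the increments of $J$, $\Lambda$ and $A-C$ over epoch $n$. Let $N_n$ be the number of deferrals that mature in it, and put $u_n=\mathbb E_nN_n/(\kappa H)$.

We write $\bar o(a)$ for a sequence of random variables, indexed by epochs, whose expected absolute values have long-run average $o(a)$. Such errors may be multiplied by bounded random weights. Unmarked integrals below are over epoch $n$.

**Lemma 6.** *Let $w_n\ge1$ be uniformly bounded and determined by the history at $t_n$. Then*
$$\frac{\mathbb E_nJ_n}{H\sqrt L}\ge\frac2{w_n}+u_n\Big(1-\frac1{w_n^2}\Big)-\bar o(1).$$

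*Proof:* Put $\delta=w_n/\sqrt L$. Start a queue $S$ empty at time $t_n$. It gains one at every point of $C$. When positive, it loses one at every point of $A$ and of an independent Poisson process of rate $K(1+\delta)-\lambda>0$.

This is an M/M/1 queue of load $1/(1+\delta)$, and it is dominated by its geometric stationary law. Together with the drift equation for $S$, this gives
$$\mathbb E_nS\le1/\delta,\qquad\mathbb E_n(S+1)^2=O(L),\qquad K(1+\delta)\,\mathbb E_n\!\int\mathbf 1_{\{S=0\}}\le K\delta H+1/\delta.$$

By (1), $dZ=dC-dJ-dA+d\Lambda+dY$. When several changes occur at one instant, we apply the Poisson jump first. The Poisson jumps give the product $ZS$ the drift
$$\begin{aligned}&(K-I)(Z+S+1)+IZ-\lambda\big(S-\mathbf 1_{\{S>0\}}\big)-K(1+\delta)Z\mathbf 1_{\{S>0\}}\\&\quad=K+\lambda-K\delta Z+\big(K(1+\delta)Z-\lambda\big)\mathbf 1_{\{S=0\}}+(K-\lambda)S-I(S+1).\end{aligned}$$
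Use $Z\mathbf 1_{\{S=0\}}\ge-Z^-$ with Lemma 5, the bounds on $S$, and the inequality $I(S+1)\le\sqrt K\,(I+(S+1)^2)$. They show that the conditional expected integral of this drift is at least
$$2KH-K\delta\,\mathbb E_n\!\int Z-\bar o(KH).$$

Drops can only increase $ZS$. A long deferral made at time $\sigma$ adds $S(\sigma)$, and its maturity at time $\sigma'$ subtracts $S(\sigma')$. Since $S(t_n)=0$, the changes in $Y$ contribute at least
$$-\sum\big[S(\sigma')-S(\sigma\vee t_n)\big],$$
where the sum is over deferrals maturing in the epoch.

The time $\sigma'$ is already known at time $\sigma\vee t_n$. Each bracket is at most the length at $\sigma'$ of a copy of $S$ restarted empty at $\sigma\vee t_n$. Its conditional mean is therefore at most $1/\delta$, whatever the policy does in between. So the expected contribution is at least $-\mathbb E_nN_n/\delta$.

The product $ZS$ starts at 0 and ends with mean at most $K/\delta=o(KH)$. Hence
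$$K\delta\,\mathbb E_n\!\int Z+\frac{\mathbb E_nN_n}{\delta}\ge2KH-\bar o(KH).$$
Dividing by $KHw_n$ gives
$$\frac{\mathbb E_n\int Z}{H\sqrt L}\ge\frac2{w_n}-\frac{u_n}{w_n^2}-\bar o(1). \tag{11}$$

Next, each maturity begins an imminent spell of length at least $h_1$. At most $X(t_{n+1})$ of these spells are unfinished when the epoch ends, so $\int R\ge h_1(N_n-X(t_{n+1}))$. Since $h_1\sim L/K$ and $\mathbb EX\le\lambda T$,
$$\frac{\mathbb E_n\int R}{H\sqrt L}\ge(1-o(1))u_n-\bar o(1).$$
As $\langle R\rangle=O(\sqrt L)$, the long-run mean of $u_n$ is bounded, and the right side is $u_n-\bar o(1)$. Add this to (11) and use $\mathbb E_nJ_n=\mathbb E_n\int(Z+R)$. ∎

Taking $w_n=1$ gives $\langle I\rangle\ge(2-o(1))\sqrt L$. This settles the case $\theta=\infty$.

#### 3) Evolution across epochs

Now let $\theta$ be finite, so that the drop rate is $O(\sqrt L)$.

A distant spell lasts at most $T$. If it meets epoch $n$, it either matures in that epoch or is unfinished at its end. Hence $\int Y\le T(N_n+X(t_{n+1}))$. On the other hand, $Y\ge Q-Z^-$, and (1) gives $\mathbb E_nQ(t)\ge\kappa x_n-|\lambda-K|H-\mathbb E_n\Lambda_n$ throughout the epoch. Since $\mathbb EX=o(\kappa H)$, it follows that
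$$u_n\ge x_n/T-\bar o(1).$$

Fix $\eta>0$ and let $a=b_0\wedge(d+2\eta)$. Apply Lemma 6 with $w_n=v(x_n\wedge a)$. Either $w_n=1$ or $x_n/T\ge w_n$, so in both cases
$$\mathbb E_nJ_n\ge H\sqrt L\,\big(c(x_n\wedge a)-\bar o(1)\big). \tag{12}$$

Now let $f(x)=f_a(x+\eta)$ and $V(q)=\int_{-\infty}^qf(y/\kappa)\,dy$. The function $V$ is convex, with $0\le V'\le1$. By (1),
$$\Lambda_n+V(Q(t_{n+1}))\ge V(\kappa x_n+\xi_n)+f(x_n+\xi_n/\kappa)J_n. \tag{13}$$
The variable $\xi_n$ is independent of the history at $t_n$. It has mean $(\theta+o(1))H\sqrt L$ and second moment $(2+o(1))KH$, and the event $|\xi_n|>K^{3/4}$ is rare. Hence the last term of (13) has conditional mean at least $f(x_n)\mathbb E_nJ_n-\bar o(H\sqrt L)$.

The derivative $f'$ is uniformly continuous on $(-\eta,d+\eta)$. Taylor's formula therefore gives
$$\mathbb E_nV(\kappa x_n+\xi_n)-V(\kappa x_n)=H\sqrt L\,\big(\theta f(x_n)+f'(x_n)+o(1)\big),$$
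uniformly for $-\eta/2\le x_n\le d+\eta/2$. The left side is $O(H\sqrt L)$ for every $x_n$.

The restriction $x_n\le d+\eta/2$ holds for large $K$, since $Q\le D$. If $x_n<-\eta/2$, then $\mathbb E_nI(t_n+t)\ge\eta\kappa/2-\lambda t$, because $I\ge-Q$ and only arrivals increase $Q$. This gives $\mathbb E_nJ_n\ge\eta^2\kappa^2/(8\lambda)$, which is of larger order than $H\sqrt L$. Such epochs therefore have long-run frequency $o(1)$.

On $(-\eta,d+\eta)$, the equality case of (7) gives
$$f'(x)+(\theta+c(x\wedge a))f(x)\ge1/F(a)-\eta/T.$$
Combining these facts with (12) and (13),
$$\mathbb E_n\big[\Lambda_n+V(Q(t_{n+1}))-V(Q(t_n))\big]\ge H\sqrt L\,\big(1/F(a)-\eta/T-\bar o(1)\big).$$
The terms in $V$ telescope when we average over $n$. As $\eta\downarrow0$ we have $a\to b^*$, and so $\lambda P_B\ge(\theta+\Gamma-o(1))\sqrt L$.

### E. The Optimal Blocking Probability

The lower bound matches (10), and we have proved the main result.

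**Theorem 1.** *Fix $m\ge1$ and $T>0$. In the regime (4), the optimal blocking probability over all policies satisfies*
$$\lambda P^*=\lambda-K+(\Gamma+o(1))\sqrt{\ln^{(m)}\frac{K}{\max(\lambda-K,1)}},$$
*where $\Gamma$ is given by (5) for finite $\theta$, and $\Gamma=2$ for $\theta=\infty$. Guarded DSRT attains constants arbitrarily close to $\Gamma$.*

For finite $\theta$, the equality case of (6) shows that $\Gamma\to\infty$ as $d\downarrow0$. A cap of order at least $K/\sqrt L$ is therefore necessary for a drop rate of order $\sqrt L$.

### F. Case Study: Halfin–Whitt Scaling and Staffing

Let $m=1$, $D=\infty$ and $\lambda=K+\beta\sqrt K$.

- For $\beta>0$, Theorem 1 gives $\lambda P^*=\beta\sqrt K+(1+o(1))\sqrt{2\ln K}$. The first term is excess demand that no system can serve.
- For $\beta=0$, it gives $P^*\sim\Gamma\sqrt{\ln K}/K$. With the deadline $T=10$ used in [1], we have $2\le\Gamma<2+10^{-8}$.
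- For $\beta<0$, it gives $P^*=o(\sqrt{\ln K}/K)$. Indeed, the operator can simulate extra jobs and hold servers idle for them, so the optimal drop rate is nondecreasing in $\lambda$. By (6), $\theta+\Gamma\to0$ as $\theta\to-\infty$.

The theorem also yields a staffing rule whose safety margin depends, to first order, only on the blocking target and on $m$.

**Corollary 1.** *Fix $m$ and $T$, and let $D=\infty$. Let $\lambda\to\infty$ and $\alpha\to0$, with $\alpha\ge(\ln\lambda)/\lambda$. The least number of servers with which some policy achieves $P_B\le\alpha$ is*
$$\lambda(1-\alpha)+(2+o(1))\sqrt{\ln^{(m)}(1/\alpha)}.$$

*Proof:* Write $K=\lambda(1-\alpha)+z\sqrt{\ln^{(m)}(1/\alpha)}$. By (3), the target is infeasible if $z<0$. Along any sequence with $0\le z\le3$, we have $\epsilon\sim\alpha$ and $\theta=\infty$. Theorem 1 then gives $\lambda P^*=\lambda\alpha+(2-z+o(1))\sqrt{\ln^{(m)}(1/\alpha)}$. ∎

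## IV. Work-Conserving Deferrals

We now forbid reservation, and take $\lambda=K$ and $D=\infty$. By (3), the drop rate equals $\langle I\rangle$. For $1\le j\le m$, define
$$y_j=K^{\frac13(2/3)^{m-j}}.$$
Then $y_m^3=K$, $y_j^3=y_{j+1}^2$ and $y_1=K^{\frac12(2/3)^m}$. We show that the optimal drop rate is of order $y_1$.

### A. Phased Calendar Policy

Without reservation, the operator can still create idle servers by slowing down the returns. Our policy schedules brief lulls and sends repeatedly refused jobs into them.

**Algorithm 2 (phased calendar).**

1. *Phases.* Split each frame into phases $1,\dots,m$, in that order. For $j\ge2$, phase $j$ has length $a_jy_1/y_j$, with constants $a_j$ chosen below. Phase 1 is the rest of the frame.
2. *Spacing.* Place slots in phase $j$ at the positive multiples of $y_j/K$ after its start.
3. *Levels.* In phase $j\ge2$, after an initial stretch of length $y_j^2/K$, every second slot has level $j$. All other slots have level 1.
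4. *Admission and booking.* Admit a job whenever a server is idle. Follow the calendar rules with $T_1=T/2$ and $\tau=T/(4m)$.

Let $M_j$ be the number of level-$j$ slots in a frame. Since $y_j^2/K=o(y_1/y_j)$, we have $M_1\sim\tau K/y_1$ and $M_j\sim a_jKy_1/(2y_j^2)$ for $j\ge2$.

### B. Blocking Probability of the Phased Calendar

**Lemma 7.** *Let $K$ be large, put $y=y_j$ and $h=y^2/K$, and let $t>h$ be a level-$j$ slot. The event $\{I(t-)=0\}$ is contained in an event of probability at most $e^4/y$ that depends only on $A$ and $C$ in $[t-h,t)$.*

*Proof:* Let $C'$ count the points of $C$ with marks above $y$. Define
$$\zeta(s)=1+Ks/y+(A-C')[t-s,t).$$
Let $\sigma$ be the smaller of $h$ and the exit time of $\zeta$ from $[1,y]$.

Suppose that $I(t-)=0$, and follow $I$ backwards in time. It rises by at most one at each arrival or slot, and $[t-s,t)$ has at most $Ks/y$ slots for $s\le h$. While $I\le y$, it falls by one at each point of $C'$. Hence $0\le I((t-s)-)\le\zeta(s)-1$ for $s\le\sigma$. So $\zeta$ does not exit downwards, and either $\sigma=h$ or $\zeta(\sigma)\ge y$. This is the required event.

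Let $\phi(z)=1-e^{-4z/y}$. For $4\le y\le\sqrt K$ and $z\in[1,y]$, the generator of $\zeta$ applied to $\phi$ is at most
$$e^{-4z/y}\Big(\frac{4K}{y^2}-\frac{16K}{y^2}+8\Big)\le-\frac{4e^{-4}}{h}.$$
Optional stopping gives $\mathbb E[\phi(\zeta(\sigma))+4e^{-4}\sigma/h]\le\phi(1)\le4/y$. The variable in brackets is nonnegative, and is at least $4e^{-4}$ on our event. ∎

Since $M_j/y_j=\Theta(Ky_1/y_{j+1}^2)$, we can choose $a_2,\dots,a_m$ in turn so that $M_{j+1}\ge4e^4M_j/y_j$. For $j<m$ we have $y_j\le K^{2/9}$, and so $M_{j+1}/y_j=\Omega(K^{1/9})$. Lemmas 7 and 2, with $r=\lceil y_j\rceil$, show that running out of level-$(j+1)$ slots in a frame is rare. Jobs of level $m$ are dropped at rate $O(M_m/y_m)=O(y_1)$.

It remains to count the fresh drops. We first show that $\langle U\rangle=O(y_1)$. Lemma 1(b) with $\nu=K/(2y_m)$ gives $\mathbb EU(t)=O(y_m)$ for all $t$. This suffices when $m=1$. When $m\ge2$, it handles the first $y_1/y_m$ time units of each frame.

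Let $t$ lie later in the frame, in phase $j$. An interval $(s,t]$ that begins before the frame contains at least $K^{2/3}-1$ slots of level 1. Outside a rare event, $W(s,t)<0$ for all such $s\ge t-T$. For $s$ inside the frame, Lemma 1(b) applies with $\nu=K/(2y_j)$. Thus $\mathbb EU(t)=O(y_j)$. Phase $j$ has length $O(y_1/y_j)$, so $\langle U\rangle=O(y_1)$.

Let $3q=\Theta(K/y_1)$ be the least number of level-1 slots in an interval of length $T_1$. A fresh job is dropped only if $Q\ge3q$. At most $o(q)$ jobs of level above 1 are in deferral, so Lemma 1(a) gives $I\le U$ whenever $Q>q$.

Apply (2) with $\varphi=0$ below $q$, $\varphi=1$ above $2q$, and $\varphi$ linear in between. Fresh jobs are then dropped at rate at most $K/q+\langle U\rangle=O(y_1)$. Altogether, $KP_B=O(y_1)$.

### C. A Lower Bound for Work-Conserving Policies

Take any work-conserving policy. Let $r_j$ be the long-run rate of level-$j$ rearrivals, and let $\rho_j$ be the rate at which level-$j$ jobs are refused.

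**Lemma 8.** *There is an absolute constant $c_0$ such that, for all $y\ge1$ and $1\le j\le m$,*
$$r_j\le c_0\,y\rho_j+K\langle I\rangle/y^2.$$

*Proof:* Put $h=y^2/K$. Call a rearrival at time $t$ *exposed* if $I=0$ at some time in $[t-h,t)$.

By work conservation, $I=0$ when the job is deferred. So for an exposed rearrival there is a first time $\sigma\in[t-h,t)$, not before the deferral, with $I(\sigma)=0$. This is a stopping time at which $t$ is known.

The job is refused if $(C-A)[s,t)\le0$ for all $s\in(\sigma,t)$. After time reversal, this asks a simple symmetric random walk with jump rate $2K$ to stay nonpositive for a time at most $h$. By the reflection principle, the probability is $\Omega(1/y)$. Exposed level-$j$ rearrivals therefore have rate $O(y\rho_j)$. Refused ones have rate $\rho_j$.

To count the rest, let $\mathrm{age}(t)$ be the time since $I$ was last zero, or $t$ if it has never been zero. Consider the bounded process
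$$G(t)=I(t)\min(h,\mathrm{age}(t)).$$
The passage of time increases $G$ at rate at most $I$. When $I>0$, completions and fresh arrivals add the drift $(K-I-\lambda)\min(h,\mathrm{age})\le0$. When $I=0$ they add nothing.

No rearrival increases $G$. After time $h$, each admitted rearrival that is not exposed decreases it by $h$. These rearrivals therefore have rate at most $\langle I\rangle/h$. ∎

A refused job is deferred or dropped, so $\rho_{j-1}\le r_j+\langle I\rangle$ and $\rho_m\le\langle I\rangle=K\langle I\rangle/y_m^3$. If $\rho_j=O(K\langle I\rangle/y_j^3)$, then Lemma 8 with $y=y_j$ gives $\rho_{j-1}=O(K\langle I\rangle/y_j^2)$. Since $y_j^2=y_{j-1}^3$ for $j\ge2$, induction yields
$$\rho_0=O(K\langle I\rangle/y_1^2).$$

Let $\pi_i=\langle\mathbf 1_{\{I=i\}}\rangle$. Poisson arrivals see time averages, so $\rho_0=K\pi_0$. Balancing the crossings between $i$ and $i+1$ gives $K\pi_{i+1}\le(K-i)\pi_i$, and hence $\pi_i\le\pi_0$.

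By Markov's inequality, the values $i\le2\langle I\rangle$ carry mass at least $1/2$. Thus $\pi_0\ge1/(4\langle I\rangle+2)$. Comparing the two bounds on $\rho_0$ gives $\langle I\rangle(2\langle I\rangle+1)=\Omega(y_1^2)$, so $\langle I\rangle=\Omega(y_1)$. With Section IV-B, this proves the following.

**Theorem 2.** *Fix $m\ge1$ and $T>0$, and let $\lambda=K$ and $D=\infty$. Then*
$$P^*_{\rm wc}=\Theta\Big(K^{-1+\frac12(2/3)^m}\Big),$$
*and the phased calendar attains this order.*

## V. Concluding Remarks

At critical load and without a cap, each extra deferral multiplies the exponent of the optimal work-conserving drop rate by $2/3$. Once servers may be reserved, one deferral brings the drop rate down to order $\sqrt{\ln K}$, and each further deferral adds another logarithm under the root.

Several questions remain. On the underloaded side of the Halfin–Whitt regime, we have only an upper bound and not the true rate of decay. Our results hold for fixed $m$ and exponential service, and it would be useful to let $m$ grow or to allow general service times. Finally, Theorem 1 gives no rate of convergence, so the best spacing and guard for a system of moderate size still have to be computed numerically.
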